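# The Single-Period Cluster Packing Bound on Forgone Revenue Has a Constant Gap on Planar Forests and a Polynomial Gap in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster Packing gives the strongest linear programming bound among the three standard formulations of the area restriction model (ARM). We ask how far this bound can be from the optimum, measured by the revenue that the area limit forces a planner to give up. We treat one period, without volume or age constraints.

On planar forests, and on forests excluding any fixed minor, the bound is within a constant factor of the true loss for all areas, revenues and area limits. The Path and Bucket formulations have no such guarantee. For these forests we also obtain a randomized polynomial-time constant-factor approximation that respects the area limit exactly.

On general graphs the Cluster Packing bound can be off by a fixed power of the number of stands. Adding one inequality for each ordered pair of stands reduces this factor to $O(\log k)$, where $k$ is the largest number of stands in a feasible cluster.

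**Key Words:** adjacency, ARM, integrality gap, vertex separator, integer programming.

## 1. Introduction

Limits on the size of clear-cuts protect habitat at a cost in timber revenue. The ARM seeks the most profitable harvest in which no contiguous group of cut stands exceeds a given area. Its three standard integer programming formulations are Path (McDill et al. 2002), Cluster Packing (McDill et al. 2002, Goycoolea et al. 2005, Martins et al. 2005) and Bucket (Constantino et al. 2008).

Goycoolea et al. (2009) proved that the linear programming (LP) bound of Cluster Packing is never worse than that of Path. Martins et al. (2012) did the same for Bucket. In the tests of Goycoolea et al. (2009), the average root gap was 0.73% for Cluster Packing, against 3.13% for Path and 2.45% for Bucket. The dominance theorems rank the three bounds, but do not say how close the best one is to the optimum.

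We study that question in terms of *loss*, the revenue given up in order to comply with the limit. When the limit is mild, even the bound obtained by ignoring it is close to the optimal revenue. Loss is therefore a more demanding test of a formulation. For one period without volume or age constraints, we prove the following.

- On planar forests, and more generally when a fixed minor is excluded, the Cluster Packing bound on the loss is correct up to a constant factor. On these forests a feasible harvest within a constant factor of the least loss can be found in expected polynomial time, without enumerating clusters.
- On general graphs with $S$ stands, the bound can be too small by a factor $S^{\Omega(1)}$.
- With $S(S-1)$ further inequalities, the factor is $O(\log k)$ on every graph. It is then constant on minor-free forests even when cluster shapes are restricted, provided that connected subsets of admissible clusters are admissible.

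Minimizing the loss is a vertex separator problem. With unit areas it is the $k$-separator problem, for which Ben-Ameur et al. (2015) gave a $(k+1)$-approximation. With unit revenues as well, Lee (2019) obtained the ratio $O(\log k)$, either by exceeding the size limit or in time exponential in $k$. He also showed that a polynomial-time ratio $f$ under the exact limit would give the ratio $2f^2$ for Densest $k$-Subgraph. For planar and minor-free graphs, the constant-factor algorithms of Amir et al. (2003) and Feige et al. (2008) for balanced vertex separators relax the balance. We know of no published constant-factor algorithm for these graphs that keeps an arbitrary limit exactly. If edges are deleted instead of vertices, an LP with one label per cluster gives the ratio 2 on every graph (Gupta et al. 2019). Our lower bound shows that Cluster Packing has no comparable guarantee for vertices.

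Section 2 defines the loss and states the results for the three formulations. Section 3 treats point-touch adjacency, green-up and restricted shapes. Section 4 discusses limitations. The longer proofs are in Appendices I–III.

## 2. The Area Restriction Model (ARM)

A forest is a graph $G=(V,E)$ with $S$ vertices, called stands. If stands are connected regions, and are adjacent when they share a boundary segment, then $G$ is planar. The data are:

- $A$: the area limit,
- $a_s$: the area of stand $s$, with $0\le a_s\le A$,
- $p_s>0$: the revenue from harvesting stand $s$.

For a vector $w$, write $w(U)=\sum_{s\in U}w_s$. Let $N(U)$ be the set of stands outside $U$ that have a neighbor in $U$. Let $\partial U$ be the set of stands in $U$ that have a neighbor outside $U$.

A *cluster* is a connected set of stands. It is *feasible* if its area is at most $A$. Let $\Omega$ be the set of feasible clusters, $\Omega(U)$ the set of those meeting $U$, and $k$ the largest number of stands in a feasible cluster.

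A *reserve* is a set $D$ of stands such that every component of $G-D$ is feasible. The least loss is
$$L^*=\min\{p(D): D\text{ is a reserve}\}.$$

In an LP relaxation, let $z_s$ be the unharvested fraction of stand $s$. The minimum of $p\cdot z$ is a lower bound $L$ on $L^*$, and we call $L^*/L$ the *gap*. A gap of $\sigma$ means that the relaxation closes a fraction $1/\sigma$ of the distance from the trivial bound $p(V)$ to the optimal revenue.

### 2.1 The Path and Bucket Formulations

Both formulations have unbounded gap on planar forests.

The Path relaxation requires $z(C)\ge1$ for every minimally infeasible cluster $C$. Take a star with $2k$ leaves, unit areas and $A=k$. Give each leaf revenue 1 and the center revenue $2k$. Then $L^*=k+1$. Setting $z=1/k$ on the leaves and $z=0$ at the center is feasible and loses only 2.

The Bucket relaxation assigns stands fractionally to buckets of area at most $A$. Take a triangle with unit areas and revenues, and $A=3-\epsilon$. Then $L^*=1$. The first bucket can hold the first stand and a fraction $1-\epsilon/2$ of each of the others, losing only $\epsilon$. Pre-processing does not remove this solution, because every pair of stands is a feasible cluster.

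### 2.2 The Cluster Packing Formulation

There is a variable $x_C\ge0$ for each $C\in\Omega$. The relaxation of the Edge Cluster Packing formulation minimizes $p\cdot z$ subject to

$$z_s=1-x(\Omega(s))\ge0\qquad\forall s\in V,\tag{1}$$

$$x(\Omega(\{u,v\}))\le1\qquad\forall \{u,v\}\in E.\tag{2}$$

The Clique Cluster Packing formulation imposes (2) for all maximal cliques. The two bounds satisfy $L_{\rm edge}\le L_{\rm clique}\le L^*$.

**Theorem 1.** *For every $h$ there is a constant $\sigma_h$ such that the following hold for single-period instances with no $K_h$ minor, and in particular for planar instances.*

*(a) $L^*\le\sigma_hL_{\rm edge}$.*

*(b) For rational data, a randomized algorithm with expected polynomial running time returns a reserve of loss at most $\sigma_hL^*$.*

**Theorem 2.** *There are single-period instances on bipartite graphs, with $S$ arbitrarily large, for which $L^*\ge S^{1/8000}L_{\rm clique}$.*

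On any graph the gap is at most $k+1$. Indeed, $z$ satisfies the Path inequalities, and a minimally infeasible cluster has at most $k+1$ stands, so $\{s:z_s\ge1/(k+1)\}$ is a reserve. Since $k\le S$, the worst gap on general graphs is $k^{\Theta(1)}$. Theorem 2 is proved in Appendix II.

### 2.3 Trunk Inequalities

Theorem 1 rests on a family of inequalities in the variables $z$ alone. Choose:

- a cluster $H$, the *trunk*,
- a set $U$ with excess area $R=a(U)-A>0$,
- for each $v\in U$, a path from $v$ to $H$.

Let $P_v$ be the set of stands on that path other than its last one. Thus $P_v$ may be taken empty when $v\in H$. The *trunk inequality* is

$$z(H)+\sum_{v\in U}\frac{a_v}{R}\,z(P_v)\ \ge\ 1.\tag{3}$$

Taking $H=U$ gives the Path inequalities. The family is a stand-variable form of the knapsack tree inequalities of Ferreira et al. (1996). For unit areas, inequalities of this kind appear in Furini et al. (2022). The next two lemmas extend the dominance theorem of Goycoolea et al. (2009).

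**Lemma 1.** *Let $(x,z)$ satisfy (1)–(2).*

*(a) The clusters containing all of a connected set $H$ have total weight at least $1-z(H)$.*

*(b) If $P$ is a path from $v$ to $u$, the clusters containing $u$ but not $v$ have total weight at most $z(P-u)$.*

*Proof.* For an edge $\{r,s\}$, (1) and (2) give $x(\Omega(r)\setminus\Omega(s))\le z_s$. For (a), root a spanning tree of $H$ at $u$. The clusters containing $u$ have weight $1-z_u$. One that fails to contain $H$ contains the parent of some $s\ne u$ but not $s$. Summing over $s$ proves (a). The same argument along $P$ proves (b). □

**Lemma 2.** *Every solution of (1)–(2) satisfies all trunk inequalities.*

*Proof.* Let $\mathcal C$ be the set of feasible clusters containing $H$. Each of them omits area at least $R$ from $U$. By Lemma 1,
$$R\,(1-z(H))\le R\,x(\mathcal C)\le\sum_{v\in U}a_v\,x(\mathcal C\setminus\Omega(v))\le\sum_{v\in U}a_vz(P_v).\qquad□$$

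In particular, (3) holds for the incidence vector of every reserve. Appendix I proves the following rounding theorem.

**Theorem 3.** *For every $h$ there are a constant $\sigma_h$ and a randomized algorithm with expected polynomial running time that does the following. Given a single-period instance with no $K_h$ minor and a vector $z\in[0,1]^V$, it returns either a trunk inequality violated by $z$, or a reserve $D\subseteq\{s:z_s>0\}$ with $p(D)\le\sigma_h\,p\cdot z$.*

*Proof of Theorem 1.* For (a), apply Theorem 3 to an optimal solution of (1)–(2). By Lemma 2 it must return a reserve.

For (b) we use the round-or-cut method of Carr et al. (2000). Scale $p$ to be integral. For an integer $\lambda\ge0$, run the ellipsoid method (Grötschel et al. 1988) on the points of $[0,1]^V$ that satisfy (3) and $p\cdot z\le\lambda$. Use Theorem 3 to separate (3), and stop if it returns a reserve. The inequalities have polynomial encoding length. So after polynomially many calls we either have a reserve of loss at most $\sigma_h\lambda$, or know that the polytope is empty and hence $L^*>\lambda$.

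Binary search finds a value $\lambda$ that yields a reserve, such that either $\lambda=0$ or the polytope for $\lambda-1$ is empty. In both cases $\lambda\le L^*$. □

## 3. Incorporating additional constraints into the ARM

### 3.1 Point-touch adjacency

Suppose that stands are closed discs with disjoint interiors, adjacent whenever they touch. The graph $G$ may now contain arbitrarily large cliques. However, the map yields a planar bipartite graph $G'$ on $V\cup W$ in which two stands have a common neighbor exactly when they are adjacent in $G$ (Chen et al. 2002).

**Corollary 1.** *For single-period instances with point-touch adjacency, $L^*\le\sigma_5L_{\rm clique}$.*

*Proof.* Give the vertices of $W$ area 0 and revenue 1. Take a solution of the Clique relaxation, and extend each cluster by its neighbors in $W$. The neighbors of any $w\in W$ form a clique of $G$, so the extended clusters containing $w$ have weight at most 1. Raise this weight to 1 using the cluster $\{w\}$.

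The result satisfies (1)–(2) on $G'$, with $z=0$ on $W$. Theorem 3 returns a reserve of $G'$ that avoids $W$, and this is a reserve of $G$. □

### 3.2 Several periods and green-up

Consider $T$ periods and a green-up length $\Delta\ge1$, static or dynamic, with the Clique Cluster Packing formulations of Goycoolea et al. (2009). The loss is now $p(V)$ minus the total revenue.

**Corollary 2.** *Let $G$ be planar and $T\ge4\Delta+1$. Suppose that harvesting $s$ in period $t$ earns $\beta^{t-1}p_s$, where $0<\beta<1$, and that there are no volume or age constraints. Then the gap is at most $4\sigma_5$.*

*Proof.* In an LP solution, let $1-z_s$ be the fraction of $s$ harvested in the first $\Delta$ periods. Then $z$ comes from a solution of (1)–(2). Under static green-up this solution is $\sum_{t\le\Delta}x_{C,t}$, and under dynamic green-up it is $x_{C,\Delta}$. The LP loses at least $(1-\beta^\Delta)\,p\cdot z$.

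Take a reserve $D$ with $p(D)\le\sigma_5\,p\cdot z$, and four-color it. Harvest $V\setminus D$ in period 1 and the color classes in periods $1+\Delta,\dots,1+4\Delta$. This schedule is feasible, and it loses at most $(1-\beta^{4\Delta})p(D)\le4(1-\beta^\Delta)p(D)$. □

Some condition on the horizon is needed. Take a 5-cycle with unit areas and revenues, $A=\Delta=1$ and $T=2$. Every schedule loses at least 1, while the LP loses at most $5(1-\beta)/2$.

### 3.3 Restricted shapes and frontier inequalities

Cluster Packing can impose other rules by discarding clusters. In this subsection, let $\Omega$ be any family of clusters that contains the connected subsets of its members. This covers limits on several resources, or on the geographic extent of an opening. It does not cover minimum sizes. Define reserves, $L^*$ and $k$ with respect to this family.

At most one selected cluster contains a given stand $g$, and a stand bordering that cluster cannot be harvested. This gives the *frontier inequalities*

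$$\sum_{C\in\Omega:\ g\in C,\ v\in N(C)}x_C\ \le\ z_v\qquad\forall g\ne v.\tag{4}$$

For adjacent $g$ and $v$, (4) is (2). The other pairs give new rows, but no new columns are needed.

**Theorem 4.** *For one period and any such family $\Omega$, the relaxation given by (1) and (4) has gap at most $10+8\ln(2k)$ on every graph. On graphs with no $K_h$ minor, its gap is bounded by a constant depending only on $h$.*

The proof is in Appendix III. Together with Theorem 2, it shows that the frontier inequalities reduce the worst gap on general graphs from a power of $k$ to at most logarithmic in $k$.

## 4. Final Remarks

For the single-period ARM, the geometry of a forest gives the Cluster Packing bound a guarantee that it lacks on general graphs. On planar forests the same guarantee is available from polynomially many cutting planes in the stand variables, however small the stands are relative to the limit.

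The constants in our proof are very large. They show that the gap does not grow with the instance, but they do not predict the small gaps seen in practice. We have not tested the inequalities computationally, and the results do not cover volume flow or ending age constraints.

Three questions remain open here. The first is the best constant for planar forests. The second is the correct exponent in Theorem 2. The third is whether (1)–(2) alone have constant gap on planar forests for all the families of Section 3.3.

## Appendix I. Rounding on minor-free forests

We prove Theorem 3. A low-diameter decomposition first leaves pieces that exceed the limit only slightly. The main task is then to cut off the excess area of each piece at a cost that $z$ pays for.

We treat each component of $G$ separately, so assume that $G$ is connected and has no $K_h$ minor. Given lengths $\ell\ge0$ on the stands, let $\operatorname{dist}(u,v)$ be the least length of a $u$–$v$ path, counting both ends. Thus $\operatorname{dist}(v,v)=\ell_v$, and the triangle inequality holds. We use two known facts.

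**Fact A** (Mader 1967). *There is $d=d(h)\ge1$ such that every graph with no $K_h$ minor has a vertex of degree at most $d$.*

Hence such a graph on $n$ vertices has at most $dn$ edges, and can be oriented with all out-degrees at most $d$.

**Fact B.** *There is $\kappa=\kappa(h)\ge1$ such that, for any $\ell\ge0$ and $r>0$, one can sample in polynomial time a set $X$ with the following properties. Each stand $v$ has $\Pr[v\in X]\le\kappa\ell_v/r$. Any two stands in one component of $G-X$, equal or not, are at distance at most $r$.*

This is the vertex form of the padded decomposition theorem (Klein et al. 1993, Abraham et al. 2019). For edge lengths, that theorem gives a random partition into parts of diameter at most $r/2$, measured in the whole graph, which splits any given ball of radius $\delta$ with probability $O_h(\delta/r)$.

To derive Fact B, subdivide each edge and give the half incident with $v$ length $\ell_v/2$. Put $v$ in $X$ if $\ell_v>r/2$ or if the ball of radius $\ell_v/2$ around $v$ is split. Adjacent stands outside $X$ lie in the same part, because their balls share a midpoint.

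By Markov's inequality, an expected two samples suffice to find an $X$ whose weight, for any given nonnegative weights, is at most twice its expectation. We may also take $X$ to contain no stand of length zero.

The next lemma is the primal-dual analysis of Demaine et al. (2014). We include the proof to obtain the form that we need.

**Lemma 3.** *Let $\ell,c\ge0$, and let $\Gamma$ be a set of terminals containing $g$. In polynomial time one can find either*

- *a set $B$ with $B\cap\Gamma\ne\emptyset$, $g\notin B$ and $c(\partial B)<1$, or*
- *a connected set $F\supseteq\Gamma$ with $\ell(F)\le\ell(\Gamma)+3d\,\ell\cdot c$.*

*Proof.* Start with $F'=\Gamma$. Call a component of $G[F']$ *active* if it does not contain $g$. While there are active components, raise a variable $y_M$ at unit rate for each active $M$. When a neighbor $v$ of an active component has $\sum_{M:v\in N(M)}y_M=\ell_v$, add it to $F'$. Every component always contains a terminal.

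At the end, examine the added stands in reverse order, deleting each one that is not needed to connect $\Gamma$. Call the result $F$.

If some active $M$ had $c(N(M))<1$, return $B=M\cup N(M)$. Otherwise,
$$\sum_My_M\le\sum_My_M\,c(N(M))\le\ell\cdot c.$$
Also $\ell(F\setminus\Gamma)=\sum_My_M|N(M)\cap F|$. It therefore suffices to show that $\sum_{M\text{ active}}|N(M)\cap F|\le3dm$ at any moment with $m$ active components.

At such a moment let $W=F\setminus F'$. In $G[F'\cup W]$, contract the $m+1$ components of $G[F']$ to nodes. The resulting graph is connected, and by the deletion order every $w\in W$ is a cut vertex of it.

Let $W_1$ consist of the stands in $W$ adjacent to an active node. Choose one such edge for each of them, and extend the chosen edges to a spanning tree. No stand of $W$ is a leaf. Contract the chosen edges. In the resulting tree the stands of $W\setminus W_1$ have degree at least 2, so the degrees of the $m+1$ nodes sum to at most $2m$. Each $w\in W_1$ has a second tree edge, which contributes to this sum. Hence $|W_1|\le2m$.

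By Fact A, at most $d(m+|W_1|)\le3dm$ edges join $W_1$ to active nodes. □

We next group small connected sets so that they share few boundary stands. For a family $\mathcal S$ of disjoint sets, write $N(\mathcal S)=\bigcup_{Q\in\mathcal S}N(Q)$ and $b(\mathcal S)=\sum_{Q\in\mathcal S}b(Q)$. Put $\mu=d+2^{d^3}$.

**Lemma 4.** *Let $b\ge0$ and $Y\subseteq V$. Consider disjoint connected sets $Q\subseteq V\setminus Y$, called patches, each with $N(Q)\subseteq Y$ and $b(Q)<1$. In polynomial time one can partition the patches into groups $\mathcal S$, and choose sets $I(\mathcal S)\subseteq Y$, so that:*

*(a) either $b(\mathcal S)<1$ and $I(\mathcal S)=\emptyset$, or $1\le b(\mathcal S)<2$ and $|I(\mathcal S)|\le d$;*

*(b) each $u\in Y$ lies in $N(\mathcal S)\setminus I(\mathcal S)$ for at most $\mu$ groups.*

*Proof.* The bipartite adjacency graph between the patches and $Y$ is a minor of $G$. Orient it with out-degrees at most $d$, and let $O(Q)$ be the set of out-neighbors of $Q$.

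Call two stands *linked* if they lie in a common $O(Q)$. List each $O(Q)$ arbitrarily. For fixed $i<j$, the links between $i$th and $j$th elements form a minor of $G$, obtained by contracting each patch into its $i$th element. So any $Y'\subseteq Y$ spans at most $d\binom d2|Y'|$ links. We can therefore order $Y$ so that each stand is linked to at most $d^3$ earlier stands.

Write each $O(Q)$ as a word in this order. Process the tree of prefixes of these words from the leaves to the root, which is the empty prefix. A prefix $\tau$ receives *parcels*: one for each patch whose word is $\tau$, and one from each child. Every parcel has $b$-value less than 1.

While the parcels at $\tau$ have total value at least 1, remove a minimal collection with total value at least 1. Its patches form a group, and $I(\mathcal S)$ is the set of letters of $\tau$. Merge the remaining parcels into one and pass it to the parent. The parcel leaving the root is the last group, with $I(\mathcal S)=\emptyset$. This gives (a).

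For (b), let $u\in N(Q)\setminus I(\mathcal S)$ with $Q\in\mathcal S$. For at most $d$ patches, the edge is oriented from $u$ to $Q$. Otherwise $u\in O(Q)$, and $Q$ was in the parcel passed up from the prefix of its word that ends in $u$. Such a prefix is determined by a set of earlier stands linked to $u$, so there are at most $2^{d^3}$ of them. Each passes up one parcel, and parcels are never split. □

The main lemma says that a cut condition suffices to build a cheap trunk with paths. Given a root $g$, demands $b\ge0$ and capacities $c\ge0$, call a set $B$ *deficient* if
$$g\notin B\quad\text{and}\quad c(\partial B)<\min\{1,b(B)\}.$$

**Lemma 5.** *There is $\gamma=\gamma(h)\ge1$ with the following property. Given $g,b,c$ and $z\ge0$, one can find in expected polynomial time either a deficient set, or a connected set $H\ni g$ and paths from all stands to $H$ such that, with $P_v$ as in (3),*
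$$z(H\setminus\{g\})+\sum_vb_vz(P_v)\le\gamma\,z\cdot c.$$

*Proof.* We test polynomially many sets, and stop if one is deficient. So assume that none of the tested sets is deficient. The value $b_g$ plays no role in the statement, and we set $b_g=1$.

Let $J=\{g\}\cup\{v:c_v\ge1/(2d)\}$. Put $\ell=0$ on $J$ and $\ell=z$ elsewhere. Then
$$z(J\setminus\{g\})\le2d\,z\cdot c,\qquad \ell\cdot c\le z\cdot c.\tag{5}$$
Testing the singletons gives $b_v\le c_v$ whenever $\ell_v>0$.

All distances in this proof use $\ell$. Let $e(v)$ be the least $r\ge0$ such that the stands within distance $r$ of $v$ have total demand at least 1. Then $e(g)=0$, $e(v)\ge\ell_v$ and $|e(u)-e(v)|\le\operatorname{dist}(u,v)$.

*Step 1: the radii are small.* We show that
$$\sum_vb_ve(v)\le\gamma_1\,\ell\cdot c,\qquad\text{where }\gamma_1=112\kappa(4\mu+1).\tag{6}$$
For $r=2^i$ with $i\in\mathbb Z$, define
$$V_r=\{v:r\le e(v)<2r\},\qquad W_r=\{u: r/2\le e(u)\le3r\ \text{ or }\ \ell_u>r/4\}.$$
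For each nonempty $V_r$, apply Fact B with diameter $r/4$. This gives a set $X$, containing no stand of length zero, for which $Y=X\cap W_r$ satisfies
$$c(Y)\le\frac{8\kappa}{r}\sum_{u\in W_r}c_u\min\{\ell_u,r\}.\tag{7}$$
In particular, $Y\cap J=\emptyset$.

Let the patches be the components of $G-X$ that meet $V_r$. Suppose that a patch $Q$ contains $v\in V_r$. Then $Q$ lies within distance $r/4<e(v)$ of $v$, so $b(Q)<1$ and $g\notin Q$. For $u\in N(Q)$ we have $\operatorname{dist}(v,u)\le r/4+\ell_u$. Either $\ell_u>r/4$, or this distance is at most $r/2$. In both cases $u\in W_r$, so $N(Q)\subseteq Y$.

Apply Lemma 4. For each group $\mathcal S$, test the union of its patches with $N(\mathcal S)$. This set avoids $g$, and its boundary lies in $N(\mathcal S)$. Hence $c(N(\mathcal S))\ge\min\{1,b(\mathcal S)\}$.

Every stand of $Y$ has capacity less than $1/(2d)$, so $c(I(\mathcal S))\le1/2$. Both cases of Lemma 4(a) now give
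$$c(N(\mathcal S)\setminus I(\mathcal S))\ge b(\mathcal S)/4.$$
By Lemma 4(b), the patches have total demand at most $4\mu\,c(Y)$. The remaining stands of $V_r$ lie in $Y$ and have demand at most $c(Y)$. Thus $b(V_r)\le(4\mu+1)c(Y)$, and (7) yields
$$\sum_vb_ve(v)\le\sum_r2r\,b(V_r)\le16\kappa(4\mu+1)\sum_uc_u\sum_{r:\,u\in W_r}\min\{\ell_u,r\}.$$

Fix $u$. At most three values of $r$ satisfy $r/2\le e(u)\le3r$, and they contribute at most $3\ell_u$ to the inner sum. The values $r<4\ell_u$ contribute at most $4\ell_u$. This proves (6).

*Step 2: connecting centers.* As in rent-or-buy network design (Karger and Minkoff 2000), we gather demand at centers and then connect the centers.

Scan the stands in nondecreasing order of $e$, starting with $g$. Make $v$ a center unless an earlier center is within distance $4e(v)$. Every $v$ is then within distance $4e(v)$ of a center $t$ with $e(t)\le e(v)$.

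For a center $t$, let $B_t$ be the set of stands within distance $e(t)$ of $t$. These sets are pairwise disjoint, and each has demand at least 1. Moreover, every $u\in B_t$ has $e(u)\ge\frac34e(t)$. Otherwise the center near $u$ would precede $t$ and be within distance $e(t)+4e(u)<4e(t)$ of $t$. Therefore
$$\sum_te(t)\le\tfrac43\sum_vb_ve(v).\tag{8}$$

For each center $t\ne g$, choose a probability vector $\nu_t\le b$ supported on $B_t$. Form $c'$ from $c$ by adding, for every such $t$ and every $u\in B_t$, the amount $\nu_t(u)$ along a shortest $t$–$u$ path. Then $\ell\cdot c'\le\ell\cdot c+\sum_te(t)$.

Apply Lemma 3 to $c'$, with the centers as terminals. Suppose it returns a set $B$ containing a center $t\ne g$. Every path from $t$ to $V\setminus B$ meets $\partial B$, so
$$c(\partial B)+\nu_t(V\setminus B)\le c'(\partial B)<1.$$
Then $c(\partial B)<\nu_t(B)\le\min\{1,b(B)\}$, and $B$ is deficient. Otherwise we obtain a connected set $F$ containing all centers, with
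$$\ell(F)\le3d\,\ell\cdot c+(3d+1)\sum_te(t).\tag{9}$$

*Step 3: the trunk.* Extend a spanning tree of $G[F]$ by shortest paths toward $F$, obtaining a spanning tree of $G$ rooted at $g$. The part outside $F$ of the tree path from $v$ to $g$ has length at most $4e(v)$.

Let $\lambda_u$ be the demand in the subtree of $u$, and put $H=F\cup\{u:\lambda_u\ge1\}$. This set contains the parent of each of its non-root members, so it is connected. Using tree paths to $H$,
$$\begin{aligned}z(H\setminus\{g\})+\sum_vb_vz(P_v)&=z(F\setminus\{g\})+\sum_{u\notin F}\min\{1,\lambda_u\}z_u\\&\le z(J\setminus\{g\})+\ell(F)+4\sum_vb_ve(v).\end{aligned}$$
By (5), (6), (8) and (9), the lemma holds with $\gamma=5d+(4d+6)\gamma_1$. □

**Proof of Theorem 3.** Put $\rho=1/(8\gamma)$. Apply Fact B with lengths $z$ and diameter $\rho$. This gives a set $X\subseteq\{s:z_s>0\}$ with $p(X)\le16\kappa\gamma\,p\cdot z$.

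Let $U$ be a component of $G-X$ with $R=a(U)-A>0$, and put $Z=\sum_{v\in U}p_vz_v$. It suffices to find either a violated inequality or a reserve $D_U$ of $G[U]$, contained in $\{s:z_s>0\}$, with $p(D_U)\le8\gamma Z$. The union of $X$ and the sets $D_U$ then proves the theorem with $\sigma_h=16\kappa\gamma+8\gamma$.

Fix $g\in U$. For each $v\in U$, let $P_v^0$ be a shortest $v$–$g$ path in $G$, including both ends, so that $z(P_v^0)\le\rho$. We first check two trunk inequalities.

- With $H=\{g\}$ and these paths, the left side of (3) is at most $\rho\,a(U)/R$. So either (3) is violated or $R\le\rho\,a(U)$.
- With $H=U$, either (3) is violated or $Z>0$.

Assume that neither is violated. Put $\alpha=4\gamma Z$. Let $b_v=a_v/R$ on $U$ and $b_v=0$ elsewhere.

Start with $B_0=D_U=\emptyset$. While $a(B_0)<R$, apply Lemma 5 to $G$ with capacities
$$c_u=\frac{p_u}{\alpha}\mathbf 1[u\in U]+\mathbf 1[z_u=0]+\sum_{v\in U:\ u\in P_v^0}\omega_v,\qquad\text{where }\ \omega_v=\frac{2a_v}{a(U)}+\frac{a_v}{R}\mathbf 1[v\in B_0].$$
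Since $\sum_v\omega_v\le3$, we have $z\cdot c\le1/(4\gamma)+3\rho$.

If Lemma 5 returns a trunk and paths, the left side of (3) is at most $\rho+\frac14+3\gamma\rho\le\frac34$. We return this violated inequality.

Otherwise it returns a deficient set $B$. For every $v\in B\cap U$, the path $P_v^0$ meets $\partial B$. Hence
$$\frac{p(\partial B\cap U)}{\alpha}+\frac{2a(B\cap U)}{a(U)}+\frac{a(B\cap B_0)}{R}\ \le\ c(\partial B)\ <\ \min\Big\{1,\frac{a(B\cap U)}{R}\Big\}.$$
It follows that $\partial B$ contains no stand with $z_u=0$, that $a(B\cap U)<a(U)/2$, and that
$$p(\partial B\cap U)<\alpha\min\Big\{1,\frac{a((B\cap U)\setminus B_0)}{R}\Big\}.\tag{10}$$
Add $B\cap U$ to $B_0$, and add $\partial B\cap U$ to $D_U$.

By (10), $B_0$ grows in every round, so there are at most $|U|$ rounds. All rounds except the last cost at most $\alpha$ in total, and the last costs at most $\alpha$. Thus $p(D_U)\le2\alpha=8\gamma Z$.

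At the end $a(U\setminus B_0)\le A$, and
$$a(B_0)<R+\tfrac12a(U)\le(1-\rho)\,a(U)\le A.$$
Every edge between $B_0$ and $U\setminus B_0$ has an end in $D_U$. So each component of $G[U]-D_U$ lies within one of these two sets, and is feasible. □

## Appendix II. A polynomial gap on general graphs

We prove Theorem 2, starting with an isoperimetric inequality of a standard type. For $U\subseteq\{0,1\}^m$ and $I\subseteq[m]$, let $U_I$ be the projection of $U$ on the coordinates in $I$. Define
$$\phi(U)=2^{-m}\sum_{I\subseteq[m]}2^{-|I|}\,|U_I|,\qquad \eta=\log_2(4/3).$$

**Lemma 6.** *If $|U|=\delta2^m$, then $\phi(U)\ge\delta^\eta$.*

*Proof.* We use induction on $m$. The cases $m=0$ and $U=\emptyset$ are immediate. Split $U$ by its last coordinate into $U^0,U^1\subseteq\{0,1\}^{m-1}$, with densities $\delta_0\ge\delta_1$ by symmetry. Then
$$\phi(U)=\tfrac12\phi(U^0\cup U^1)+\tfrac14\phi(U^0)+\tfrac14\phi(U^1)\ge\tfrac34\delta_0^\eta+\tfrac14\delta_1^\eta.$$
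It remains to check that $f(y)=\frac34+\frac14y^\eta-(\frac{1+y}{2})^\eta$ is nonnegative on $[0,1]$. We have $f(0)=f(1)=0$. The derivative has the sign of $(1+1/y)^{1-\eta}-3$, which is first positive and then negative. □

**Proof of Theorem 2.** Let $t$ be a positive integer. Put $m=24t$, $q=(3/4)^t$ and $\epsilon=e^{-t/288}$. There are three kinds of stands.

- An *item* for each $u\in\{0,1\}^m$, with area 1 and revenue $2^{t-m}q$.
- A *hub* for each pair $(I,y)$ with $I\subseteq[m]$ and $y\in\{0,1\}^I$. It has revenue $2^{-m-|I|}$ and is adjacent to the items $u$ with $u_I=y$.
- One *core* stand, with revenue 1, adjacent to all hubs.

The hubs and the core share a total area of $1/2$ equally. Set $A=2^m-2^{m-t}+1/2$. The graph is bipartite, so $L_{\rm clique}=L_{\rm edge}$.

*Every reserve loses at least $q/2$.* This is clear if the reserve contains the core. Otherwise at least $2^{m-t}$ items lie outside the harvested component of the core. Each of them is either reserved or has all its hubs reserved.

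If at least $2^{m-t-1}$ items are reserved, the loss is at least $q/2$. If not, a set $U$ of density at least $2^{-t-1}$ has all its hubs reserved. These hubs have revenue $\phi(U)$, which by Lemma 6 is at least $(3/4)^{t+1}\ge q/2$.

*The LP loses at most $3\epsilon q$.* Call a hub $(I,y)$ *regular* if $|I|\ge5m/12$. Choose uniformly a set $W\subseteq[m]$ of size $t$ and a vector $\xi\in\{0,1\}^W$.

Let $O$ be the set of items with $u_W=\xi$. Let $Y$ be the set of regular hubs $(I,y)$ such that $|I\cap W|\ge3t/8$ and $y$ agrees with $\xi$ on $I\cap W$. Let $C$ consist of the core, the regular hubs outside $Y$, and the items outside $O$.

The set $C$ has area at most $A$. It is connected, since each item $u\notin O$ is adjacent to the regular hub $([m],u)\notin Y$. Give each such cluster its probability as its weight. In addition, give each single-item cluster the weight $2^{-t}(1-\epsilon)$.

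We check (1) and (2). The clusters containing a given item have weight $1-2^{-t}\epsilon$. The clusters meeting an edge at the core have weight 1. Irregular hubs lie in no cluster, so their edges impose no further condition.

It remains to consider an edge between an item $u$ and a regular hub $(I,u_I)$. The random cluster $C$ misses both ends with probability
$$2^{-t}\Pr\big[|I\cap W|\ge3t/8\big]\ge2^{-t}(1-\epsilon).$$
Here we used Hoeffding's (1963) inequality for sampling without replacement, with mean at least $5t/12$ and deviation $t/24$. This leaves room for the weight of $\{u\}$, so (2) holds.

The loss has three parts, and we use Hoeffding's inequality for the last two.

- The items lose $2^m\cdot2^{t-m}q\cdot2^{-t}\epsilon=\epsilon q$.
- The irregular hubs lose $\Pr[\mathrm{Bin}(m,\frac12)<5m/12]\le e^{-m/72}=e^{-t/3}\le\epsilon q$.
- For each choice of $W$ and $\xi$, the hubs in $Y$ have revenue at most
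$$\sum_{j\ge3t/8}\binom tj2^{-t}2^{-j}=q\,\Pr\big[\mathrm{Bin}(t,\tfrac13)\ge3t/8\big]\le\epsilon q.$$

The gap is therefore at least $e^{t/288}/6$. Since $S=3^m+2^m+1\le2\cdot3^{24t}$ and $288\cdot24\ln3<8000$, this exceeds $S^{1/8000}$ for all large $t$. □

## Appendix III. Strength of the frontier inequalities

**Proof of Theorem 4.** Let $(x,z)$ satisfy (1) and (4), and measure distances with lengths $z$. Since (4) includes (2), the proof of Lemma 1(a) gives
$$x(\Omega(g)\cap\Omega(v))\ge1-\operatorname{dist}(g,v).\tag{11}$$

Suppose we have a set $X$ such that each component $U$ of $G-X$ lies within distance $1/2$ of some stand $g$. We round on $U$ by the sampling method of Kleinberg and Tardos (2002).

Draw $C_1,C_2,\dots$ independently from $\Omega(g)$, with probabilities proportional to $x$. For $v\in U$, let $i(v)$ be the first index $i$ with $v\in C_i\cup N(C_i)$. Harvest $v$ if $v\in C_{i(v)}$, and reserve it otherwise. By (4) and (11), the probability of reserving $v$ is at most $2z_v$.

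If $u$ and $v$ are adjacent and both harvested, then $i(u)\le i(v)$ and $i(v)\le i(u)$. Each harvested component is therefore a connected subset of one $C_i$, and belongs to $\Omega$.

It remains to choose $X$. With no $K_h$ minor, Fact B gives $\Pr[v\in X]\le2\kappa z_v$. The gap is then at most $2\kappa+2$.

On a general graph we use the decomposition of Călinescu et al. (2005), in the form given by Lee (2019). Summing (11) over $g$ shows that at most $2k$ stands are within distance $1/2$ of any stand $v$.

Choose $\tau$ uniformly in $[1/8,1/4]$, and independently choose a uniform ordering of the stands. For each $v$, take the first $g$ with $\operatorname{dist}(g,v)-z_v\le\tau$. Assign $v$ to $g$ if $\operatorname{dist}(g,v)\le\tau$, and put $v$ in $X$ otherwise. Adjacent stands outside $X$ are assigned to the same $g$, so $X$ has the required property.

Suppose $z_v\le1/8$. Only stands within distance $3/8$ of $v$ can put $v$ in $X$. The $j$th nearest does so only if $\tau$ falls in an interval of length $z_v$ and that stand precedes the $j-1$ nearer ones. This has probability at most $8z_v/j$. Hence
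$$\Pr[v\in X]\le8(1+\ln(2k))\,z_v.$$
This bound is trivial when $z_v>1/8$. Adding the $2z_v$ from the sampling step gives a reserve of expected loss at most $(10+8\ln(2k))\,p\cdot z$. □
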